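# A Hard Phase from Depth: Computational–Statistical Gaps under Random ReLU Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Random generative networks are often viewed as priors that, unlike sparsity, let efficient algorithms reach the statistically optimal error in spiked matrix estimation and denoising. We show that this depends on the depth. For a Gaussian ReLU prior with latent dimension $k$, depth $L$ and polynomial width, one explicit potential governs both problems. Its global maximum gives the Bayes error. Its first local maximum gives an error that is attained in polynomial time and that no polynomial of degree $o(\sqrt k)$ can improve, even with arbitrary dependence on the weights. Two consequences follow: (a) *a hard phase at constant depth*, which is absent for $L\le 3$ and present for every $L\ge 61$, and (b) *a polynomial gap at growing depth*, where recovery is statistically possible at signal-to-noise ratio $O(L^2\log L)$ while the computational transition occurs at a sharp constant times $L^3$. The lower bound rests on an exact splitting of the Gaussian channel, and applies to any signal whose kernel is close to a dot-product kernel.

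## 1 Introduction

Structural priors make high-dimensional estimation possible, but they can also make it computationally hard. The standard example is sparse PCA, where efficient algorithms appear to need a much stronger signal than exhaustive search does [3]. Generative priors [5, 11], which place the signal in the range of a neural network, have seemed to avoid this difficulty. For the spiked matrix model with a random generative prior, Aubin et al. [1] found that message passing was Bayes optimal in every case they analyzed. Cocola, Hand and Voroninski [8] proved that a gradient method has the optimal dependence on the latent dimension, up to logarithms and factors that depend on the depth. These results leave open whether *deep* random priors are free of a computational–statistical gap.

In this paper, we show that they are not, in the low-degree polynomial model of computation. The mechanism is geometric. Depth drives the angle between the outputs of any two distinct unit inputs to the same value, about $3\pi/L$ [12, 16]. Once their common mean is removed, the outputs are therefore almost orthogonal, like the words of a random code. This helps exhaustive search, but it leaves little indication of whether a wrong guess is near the truth.

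We first determine the *errors with and without computational limits*. Both are read off the potential
$$\Psi(q)=\Xi(q)+q+\log(1-q),$$
where $\Xi$ describes the kernel of the signal. The Bayes error is $1-q_{\rm B}$, where $q_{\rm B}$ maximizes $\Psi$. A simple algorithm reaches $1-q_{\rm alg}$, where $q_{\rm alg}$ is the first critical point of $\Psi$. Our main theorem says that polynomials of degree $o(\sqrt k)$ do no better than this algorithm.

We then analyze the *effect of depth* on $\Psi$. For shallow ReLU networks it has one critical point, so the two errors agree. For deep ones it develops a second maximum, and the two errors separate.

**Contributions.** For denoising and for the spiked matrix model, we prove the following.

- There is a low-degree lower bound with the exact constant, matched by a polynomial-time algorithm. It holds at polynomial degree and polynomial width, for estimators that know all the weights.
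- There is no gap at depth $L\le3$, and there is a hard phase at every depth $L\ge61$. For denoising, a single critical depth separates the two behaviors.
- When $L$ grows with $k$, the computational threshold is sharp. It exceeds the statistical one by a factor $\Omega(L/\log L)$, which can be any power of $k$.

Section 2 defines the model and computes the Bayes error. Section 3 treats efficient estimators. Sections 4 and 5 apply these results at constant and growing depth, and Section 6 discusses limitations. All proofs are in the appendix.

### 1.1 Related work

Recovery guarantees for random ReLU priors began with Hand and Voroninski [11]. They were extended to denoising [13], spiked matrices [8] and non-expansive networks [7]. These are upper bounds, with conditions that involve large powers of the depth. Exact asymptotics at proportional widths were derived in [1, 2]. For compressed sensing and phase retrieval, [2] found a gap for message passing that shrank with depth in the architectures studied. See also the recent preprint [24] on the information cost of depth. Our results do not contradict the theorems of [1, 8]. They show that the picture in [1] does not extend to wide deep priors, and that a depth-dependent loss as in [8] is unavoidable for low-degree methods.

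Low-degree lower bounds for estimation were introduced by Schramm and Wein [20], whose use of Jensen's inequality we borrow in Lemma C.2. Sohn and Wein [21] obtained sharp recovery thresholds in several planted models. Montanari and Wein [17] showed that message passing is optimal among polynomials of *constant* degree for the spiked Wigner model with an i.i.d. prior. In comparison, our bound identifies a nontrivial error at degree $o(\sqrt k)$, for a signal with dependent coordinates and only approximate symmetry.

Several ingredients come from the theory of spin glasses. The potential $\Psi$ is known for spiked matrix-tensor models [19], and our computation of the Bayes error follows the interpolation arguments of [9, 15]. Our algorithm takes orthogonal steps as in [22], and its analysis uses the Gaussian conditioning familiar from message passing [18]. Conditioning on an iteration and then computing a second moment appears in [4, 14], and revealing a signal through successive linear Gaussian channels is stochastic localization [10]. The new step is to extract these channels exactly from the observation, in a way that preserves polynomial degree and tolerates finite width.

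The ReLU correlation map is due to Cho and Saul [6]. We use its layerwise recursion in the form given by Liu et al. [16], and the inverse-distance coordinate of Terjék and González-Sánchez [23].

## 2 Setup and Preliminaries

**Notation.** We write $\mathbb S$ for the unit sphere of $\mathbb R^k$, and $\|\cdot\|$ for the Euclidean or operator norm. Limits are taken as $k\to\infty$. Positive constants $c,C$ do not depend on $k$ and may change from line to line.

**Generative prior.** Let $\sigma(t)=\max\{t,0\}$. The network $G=G_L:\mathbb R^k\to\mathbb R^n$ is defined by
$$G_0(x)=x,\qquad G_l(x)=\sqrt{2/n}\;\sigma\big(W_lG_{l-1}(x)\big),\quad l=1,\dots,L,$$
where each $W_l$ has $n$ rows and i.i.d. $\mathcal N(0,1)$ entries. Throughout, $n\ge(kL)^{10}$.

**Observation.** The latent vector $x$ is uniform on $\mathbb S$. For a signal-to-noise ratio $\alpha>0$ and $p\in\{1,2\}$, we observe
$$Y=\sqrt{k\alpha}\;G(x)^{\otimes p}+g,\tag{1}$$
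where $g$ is independent standard Gaussian noise. The case $p=1$ is *denoising*. The case $p=2$ is the *spiked matrix model*, and symmetrizing $Y$ gives its usual Wigner form. The weights are known and held fixed.

**Errors.** We compare
$$\mathrm{MMSE}=\inf_f\mathbb E\|f(Y)-x\|^2,\qquad \mathrm{MMSE}_{\le D}=\inf_{\deg f\le D}\mathbb E\|f(Y)-x\|^2 .$$
The first infimum is over measurable maps and the second over polynomial maps. The coefficients of $f$ may depend on the weights in any way. Failure of polynomials of super-logarithmic degree is standard evidence of computational hardness [20, 21].

Both errors are nonincreasing in $\alpha$. Indeed, a smaller $\alpha$ is simulated by rescaling $Y$ and adding noise, and averaging $f$ over that noise increases neither its degree nor its error.

**Channels and profiles.** A *channel* is a continuous map $F:\mathbb S\to\mathbb R^N$, observed through $Y=F(x)+g$. Its *kernel* is $K(x,z)=\langle F(x),F(z)\rangle$.

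**Definition 2.1 (Profile).** A sequence of channels, indexed by $k$, has *profile* $\Xi$ if there are a constant $A\ge1$ and power series $\Xi_k$ with nonnegative coefficients such that:

- (P1) $|K(x,z)-k\,\Xi_k(\langle x,z\rangle)|\le k^{-3}$ for all $x,z\in\mathbb S$ and all large $k$;
- (P2) $\Xi_k(1)+\Xi_k'(1)\le k^A$ for all large $k$;
- (P3) $\Xi_k'\to\Xi'$ on $[0,1)$, where $\Xi'$ is finite and nonconstant, and $\Xi'(0)>0$.

By Vitali's theorem, the convergence in (P3) is locally uniform in the open unit disc, together with all derivatives. We define
$$\Psi(q)=\Xi(q)+q+\log(1-q),\qquad\text{so that}\qquad\Psi'(q)=\Xi'(q)-\frac q{1-q}.\tag{2}$$
Let $q_{\rm alg}$ be the smallest zero of $\Psi'$ in $(0,1)$, with $q_{\rm alg}=1$ if there is none.

For the network, the profile is given by the ReLU correlation map
$$\kappa(t)=\frac1\pi\Big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\Big)$$
and its $L$-fold composition $\kappa_L$.

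**Lemma 2.2.** *With probability $1-o(1)$ over the weights,*
$$\sup_{x,z\in\mathbb S}\big|\langle G(x),G(z)\rangle-\kappa_L(\langle x,z\rangle)\big|\le CL(kL)^{-4.1}.$$
*On this event, model (1) satisfies (P1) with $\Xi_k=\alpha\kappa_L^p$ whenever $\alpha=O(L^3)$.*

All our statements about networks hold for every sequence of weights in this event.

### 2.1 Without computational limits: the Bayes error

To detect a gap, we need the error of the best unrestricted estimator.

**Theorem 2.3.** *Consider channels with profile $\Xi$, where $\Xi_k=\Xi$ for all $k$ and $\Xi'$ is nonnegative and strictly increasing on $[-1,1]$. If $\Psi$ has a unique maximizer $q_{\rm B}$ on $[0,1)$, then $\mathrm{MMSE}\to1-q_{\rm B}$.*

Since $q_{\rm B}$ is a zero of $\Psi'$, we always have $q_{\rm alg}\le q_{\rm B}$.

## 3 The error of efficient estimation

In this section, we show that $q_{\rm alg}$ plays the same role for efficient estimators as $q_{\rm B}$ does for unrestricted ones.

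**An algorithm.** Define
$$q_0=0,\qquad\gamma_t=\Xi'(q_t),\qquad q_{t+1}=\frac{\gamma_t}{1+\gamma_t}.\tag{3}$$
Since $\Xi'$ is strictly increasing on $[0,1)$, the sequence $q_t$ increases strictly to $q_{\rm alg}$. Start from $u_0=0$ and $P_0=I_k$, and repeat the following for $t=0,\dots,T-1$.

1. Draw $M=\lceil k^{2A+4}\rceil$ independent uniform unit vectors $w_i$ in the range of $P_t$.
2. Let $e_{t+1}$ be the unit vector in the direction of $\sum_i w_i\,\big\langle Y,F(u_t+\sqrt{1-q_t}\,w_i)\big\rangle$.
3. Set $u_{t+1}=u_t+\sqrt{q_{t+1}-q_t}\;e_{t+1}$ and $P_{t+1}=P_t-e_{t+1}e_{t+1}^\top$.

For model (1), this takes polynomially many forward passes through $G$.

**Theorem 3.1.** *For channels with profile $\Xi$ and each fixed $T$, we have $\mathbb E\|u_T-x\|^2\to1-q_T$. Hence, for every $\delta>0$, error $1-q_{\rm alg}+\delta$ is attained with polynomially many evaluations of $F$.*

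**A matching lower bound.** The following is our main result.

**Theorem 3.2 (Low-degree lower bound).** *Consider channels with profile $\Xi$, and suppose that $q_{\rm alg}<1$ and $\Psi''(q_{\rm alg})<0$. If $D=o(\sqrt k)$, then*
$$\liminf_{k\to\infty}\mathrm{MMSE}_{\le D}\ge1-q_{\rm alg}.$$

Note that $\Psi''(q_{\rm alg})\le0$ holds automatically, so the hypothesis only excludes a tangency.

The proof gives part of the observation to the estimator for free. We split off the component of the channel that is linear in $x$, and reveal it together with one coordinate of $x$. The posterior is then exactly uniform on a smaller sphere. On that sphere the rest of the channel has a new linear component, and we repeat. The process stalls at $q_{\rm alg}$. There the quadratic component is below the spectral threshold, so it can be revealed as well. What remains may determine $x$ statistically, but its kernel is of order $k^{-1/2}$ on typical pairs, which is too small for a low-degree polynomial to use.

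**Remark 3.3.** Theorem 3.2 uses only the kernel. In particular, it applies to the mixed spiked tensor model $F(x)=(\sqrt{k\xi_j}\,x^{\otimes j})_{1\le j\le J}$ with $\xi_1,\xi_J>0$ and $J\ge2$, whose profile is $\sum_j\xi_jq^j$.

## 4 A hard phase at constant depth

We now fix $L$, $p$ and $\alpha$ in model (1), so that $\Xi=\alpha\kappa_L^p$. Then
$$\Psi'(q)=(\kappa_L^p)'(q)\,\big(\alpha-\varphi(q)\big),\qquad\varphi(q)=\frac q{(1-q)\,(\kappa_L^p)'(q)}.\tag{4}$$
The existence of a gap thus depends on whether $\varphi$ is monotone. We say that the model has a *hard phase* if there is a nonempty open interval of $\alpha$ on which
$$\limsup\mathrm{MMSE}<\liminf\mathrm{MMSE}_{\le D}\qquad\text{for every }D=o(\sqrt k).$$
We say that it has *no gap* if, for every $\alpha>0$, the algorithm of Section 3 comes arbitrarily close to the limiting MMSE as $T$ grows.

**Theorem 4.1.** *Fix $L\ge1$ and $p\in\{1,2\}$, and let $D=o(\sqrt k)$.*

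*(a) For all but countably many $\alpha$, we have $\mathrm{MMSE}\to1-q_{\rm B}$ and $\liminf\mathrm{MMSE}_{\le D}\ge1-q_{\rm alg}$.*

*(b) If $L\le3$, there is no gap.*

*(c) If $L\ge61$, there is a hard phase.*

*(d) For $p=1$, there is an integer $L_0\in[6,61]$ such that there is no gap for $L<L_0$ and a hard phase for $L\ge L_0$.*

Part (b) agrees with the absence of a gap observed for shallow priors in [1]. Part (c) shows that adding layers is enough to change this conclusion.

**Remark 4.2 (Estimating the signal).** The same proofs apply when the target is $G(x)$ instead of $x$. The two errors in (a) become $1-\kappa_L(q_{\rm B})$ and $1-\kappa_L(q_{\rm alg})$; see the ends of Appendices B and C.2. Since $\kappa_L$ is strictly increasing, the hard phase is also present for the signal.

## 5 A polynomial gap at growing depth

At constant depth, the gap is a constant factor. It becomes unbounded when $L$ grows with $k$. By Lemma A.1, the limit $\chi(q)=\lim_{L\to\infty}L^3\kappa_L'(q)$ exists and is within constant factors of $(1-q)^{-3/2}$. Hence
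$$\beta_c=\max_{0\le q<1}\frac q{p\,(1-q)\,\chi(q)}$$
is positive and finite.

**Theorem 5.1.** *Let $L\to\infty$ with $L\le k^{O(1)}$, let $p\in\{1,2\}$, and let $D=o(\sqrt k)$. There are absolute constants $c,C>0$ such that:*

*(a) If $\alpha\ge CL^2\log L$, then $\mathrm{MMSE}=O(L^{-2})$.*

*(b) If $\alpha=\beta L^3$ with fixed $\beta>\beta_c$, then for every $\delta>0$ a polynomial-time algorithm has error at most $\delta$ for large $k$.*

*(c) If $\alpha\le\beta L^3$ with fixed $0<\beta<\beta_c$, then $\liminf\mathrm{MMSE}_{\le D}\ge\max\{c,\,1-C\beta\}$.*

In the whole range $CL^2\log L\le\alpha\ll L^3$, the Bayes error therefore tends to zero, while low-degree polynomials do no better than the estimator $f=0$. For $L=k^a$, the ends of this range differ by a factor of order $k^a/\log k$, and the network can still have polynomial size.

## 6 Conclusion and discussions

We showed that a wide random ReLU prior has no computational–statistical gap when it is shallow, and has one when it is deep. The gap grows almost linearly with the depth, and it appears already in denoising.

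Our results have several limitations. The lower bound is unconditional for polynomials of degree $o(\sqrt k)$, but for general polynomial-time algorithms it is evidence and not a proof. The matching upper bound is an algorithm, and we do not show that it can be written as a low-degree polynomial. The width $(kL)^{10}$ is not optimized, and our method does not reach the proportional widths of [1]. Finally, we locate the critical depth only within the interval given in Theorem 4.1.

---

## Appendix A. Properties of the map $\kappa$

We have $\kappa(-1)=0$, $\kappa(0)=1/\pi$, $\kappa(1)=1$ and $\kappa'(t)=\frac12+\frac1\pi\arcsin t$. Thus $\kappa$ is convex, increasing and $1$-Lipschitz on $[-1,1]$, and $\kappa(t)\ge t$. Its Taylor coefficients are nonnegative. It follows that $\kappa_L^p$ has nonnegative Taylor coefficients, and that its derivative is nonnegative and strictly increasing on $[-1,1]$, with value $p$ at $1$.

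Following [23], write $q=1-2/s^2$ with $s\ge1$, and define $\omega$ by $\kappa(q)=1-2/\omega(s)^2$. Let $s_L(s)$ be the $L$-fold composition of $\omega$. Then
$$\kappa_L(q)=1-2/s_L^2,\qquad\kappa_L'(q)=(s/s_L)^3\,s_L'.\tag{5}$$

**Lemma A.1.** *Let $c_0=2/(3\pi)$.*

1. *The function $s_L$ is increasing and convex, $s_L'\le1$, and $s+c_0L\le s_L\le s+L$.*
2. *For $q\in[0,1)$, the limit $\chi(q)=\lim_{L\to\infty}L^3\kappa_L'(q)$ exists, and $c\le(1-q)^{3/2}\chi(q)\le C$.*

*Proof.* **Part 1.** The following expansion is from [23]. The function $v\mapsto1-\kappa(1-2v^2)$ has derivative $4v(1-\frac2\pi\arcsin v)$. It therefore equals $2v^2(1-\sum_{j\ge1}b_jv^j)$ with $b_j\ge0$, $b_1=2c_0$ and $\sum_jb_j=1/2$. Hence
$$\omega(s)=s\Big(1-\sum_{j\ge1}b_js^{-j}\Big)^{-1/2}=s+c_0+\sum_{j\ge1}c_js^{-j},\qquad c_j\ge0.$$
So $\omega$ is convex, $\omega'\le1$, and $c_0\le\omega(s)-s\le\omega(1)-1=\sqrt2-1$. It is increasing because $\kappa$ is. Composing $L$ times gives the claims.

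**Part 2.** Since $\kappa'(-1)=0$, equation (5) gives $\omega'(1)=0$, that is, $\sum_jjc_j=1$. Therefore $1-s^{-2}\le\omega'(s)\le1$. For $q\ge0$ we have $s_l\ge\sqrt2+c_0l$. Hence $s_L'=\prod_{l<L}\omega'(s_l)$ decreases in $L$ to a limit in $[c,1]$. Also $s_L/L\to c_0$, because $\omega(s)-s\to c_0$ as $s\to\infty$. Now apply (5). ∎

## Appendix B. Proof of Theorem 2.3

For $B\subseteq\mathbb S$, let
$$Z(B)=\int_B\exp\Big(K(x,z)+H(z)-\tfrac12K(z,z)\Big)\,dz,\qquad H(z)=\langle g,F(z)\rangle,$$
where $dz$ is the uniform probability measure. The posterior mass of $B$ is $Z(B)/Z(\mathbb S)$, and $H$ is a centered Gaussian process with covariance $K$.

**Two comparisons.** Suppose that two kernels satisfy $K_1\ge K_0+b$ pointwise, for a real number $b$. Interpolate linearly between them, and put $\Delta=K_1-K_0$.

(i) Fix a finite measure $\mu$. By Gaussian integration by parts, the derivative of $\mathbb E\log\int e^{H(z)-K(z,z)/2}d\mu$ along the interpolation is $-\frac12\mathbb E\,\Delta(z,z')$, where $z,z'$ are independent draws from the Gibbs measure. So its value at $K_1$ is at most its value at $K_0$ minus $b/2$.

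(ii) For $\mathbb E\log Z(\mathbb S)$ with $x$ uniform, the derivative has the additional term $\mathbb E\,\Delta(x,z)$. By Bayes' rule, $(x,z)$ and $(z,z')$ have the same law. So its value at $K_1$ is at least its value at $K_0$ plus $b/2$.

For the linear kernel $K_0=k\gamma\langle\cdot,\cdot\rangle$, the observation has squared norm $k(1+\gamma+o(1))$. Laplace's method gives
$$\frac1k\mathbb E\log Z(\mathbb S)\to\max_{|t|<1}\Big[\sqrt{\gamma(1+\gamma)}\,t+\tfrac12\log(1-t^2)\Big]-\frac\gamma2=\frac{\gamma-\log(1+\gamma)}2 .$$

**Bounds on $Z$.** For $m\in[-1,1]$, put $\gamma=\Xi'(m)$, $b_m=\Xi(m)-\gamma m$ and
$$\widetilde\Psi(m)=b_m+\gamma-\log(1+\gamma).$$
By convexity and (P1), $K\ge k\gamma\langle\cdot,\cdot\rangle+kb_m-k^{-3}$. Comparison (ii) gives
$$\mathbb E\log Z(\mathbb S)\ge\tfrac k2\widetilde\Psi(m)-o(k)\qquad\text{for every }m.\tag{6}$$
Rotating $K$ changes it by at most $2k^{-3}$. By (i), the bound (6) therefore also holds conditionally on $x$, uniformly in $x$.

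On the band $B_m=\{z:|\langle x,z\rangle-m|\le\delta\}$ we have $K(x,z)\le k\gamma\langle x,z\rangle+kb_m+Ck\delta$. Apply (i) with $d\mu=e^{K(x,z)}\mathbf 1_{B_m}dz$, use this bound, and enlarge $B_m$ to $\mathbb S$. This gives
$$\mathbb E[\log Z(B_m)\mid x]\le\tfrac k2\widetilde\Psi(m)+Ck\delta+o(k).\tag{7}$$

**Conclusion.** On $(-1,1)$ we have $\widetilde\Psi'(m)=\Xi''(m)\big(\frac\gamma{1+\gamma}-m\big)$. The last factor is positive for $m\le0$ and negative near $1$, and $\Xi'$ is strictly increasing. So every maximizer of $\widetilde\Psi$ is a zero of $\Psi'$ in $(0,1)$. At such zeros $\widetilde\Psi=\Psi$. Hence $q_{\rm B}$ is also the unique maximizer of $\widetilde\Psi$.

Each $\log Z(B)$ is $O(\sqrt k)$-Lipschitz in $g$, so it is within $o(k)$ of its conditional mean with high probability. Cover the complement of a neighborhood of $q_{\rm B}$ by finitely many bands, with $\delta$ small. By (6) and (7), their posterior mass tends to zero. Thus a posterior sample $z$ satisfies $\langle x,z\rangle\to q_{\rm B}$ in probability, and
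$$\mathrm{MMSE}=1-\mathbb E\langle x,z\rangle\to1-q_{\rm B}.$$
For the target $G(x)$, the Bayes error is $\mathbb E\|G(x)\|^2-\mathbb E\langle G(x),G(z)\rangle\to1-\kappa_L(q_{\rm B})$. ∎

## Appendix C. Proofs for efficient estimation

### C.1 Preliminary results

We need two lemmas, which are proved in Appendix E.

Let $w,w'$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let $\tau=\langle w,w'\rangle$. For $j=1,2$, let $h_j(w)\in\mathbb R^{r_j}$ list an orthonormal basis of the spherical harmonics of degree $j$, divided by $\sqrt{r_j}$. Then $r_j\le d^j$, $\mathbb E\,h_jh_j^\top=I/r_j$, and $\langle h_j(w),h_j(w')\rangle=\mathsf P_j(\tau)$, where
$$h_1(w)=w,\qquad\mathsf P_1(\tau)=\tau,\qquad\mathsf P_2(\tau)=\frac{d\tau^2-1}{d-1}.$$
For a continuous function $\psi$ on $[-1,1]$, let $a_j(\psi)=r_j\,\mathbb E[\psi(\tau)\mathsf P_j(\tau)]$ be its coefficient of $\mathsf P_j$.

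**Lemma C.1 (Splitting a channel).** *Let $Y=F(w)+g$ have a kernel that is uniformly within $\varepsilon$ of $\psi(\tau)$. Let $j\in\{1,2\}$ satisfy $r_j\varepsilon\le1$, and put $a=a_j(\psi)$. Then $a\ge-1$, and $a'=a^2/(a+2)$ satisfies $|a-a'|\le2$. On an extension of the probability space, there are observations*
$$Z=\sqrt{a'}\,h_j(w)+g',\qquad Y'=F'(w)+g''$$
*with the following properties. The vectors $g',g''$ are standard Gaussian, and $w,g',g''$ are independent. The vector $Y$ is a linear function of $(Z,Y')$. The kernel of $F'$ is uniformly within $\varepsilon+r_j\varepsilon^2$ of $\psi-a'\mathsf P_j$.*

**Lemma C.2 (Channels with a small kernel).** *Let $w,w'$ be independent with any law $\nu$, and let $Y=F(w)+g$ with $F$ bounded. For any constant $b$, put $R=\langle F(w),F(w')\rangle-b$ and*
$$\eta=\sum_{j=1}^D\frac{(4D)^{j/2}}{j!}\big(\mathbb E|R|^j\big)^{1/2}.$$
*If $\eta\le1/2$, then for every vector-valued target with $\|V(w)\|\le1$ and every polynomial map $f$ of degree at most $D$,*
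$$\mathbb E\|f(Y)-V\|^2\ge\mathbb E\|V-\mathbb EV\|^2-16\eta^2 .$$

### C.2 Proof of Theorem 3.2

Choose $q_+\in(q_{\rm alg},1)$ such that $\Psi'<0$ on $(q_{\rm alg},q_+]$. Then $q_{\rm alg}$ is the only zero of $\Psi'$ in $[0,q_+]$.

**Step 1: the revealing process.** We construct increasing $\sigma$-fields $\mathcal F_t$. The field $\mathcal F_t$ determines a subspace $E_t\subseteq\mathbb R^k$ of dimension $d=k-t$ and the projection $U_t$ of $x$ onto $E_t^\perp$. It also determines numbers $\Gamma_t,b_t$ and a channel $F_t$ on the unit sphere of $E_t$. Write $Q_t=\|U_t\|^2$ and $\rho_t^2=1-Q_t$. Conditionally on $\mathcal F_t$, the following will hold.

- (I1) $x=U_t+\rho_tw$, where $w$ is uniform on the unit sphere of $E_t$.
- (I2) $Y$ is an affine function of $Y_t=F_t(w)+g_t$, where $g_t$ is standard Gaussian and independent of $w$.
- (I3) The kernel of $F_t$ is uniformly within $\varepsilon_t$ of
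$$\psi_t(\tau)=k\,\Xi_k(Q_t+\rho_t^2\tau)-k\Gamma_t\rho_t^2\tau-b_t .$$

At $t=0$, these hold with $E_0=\mathbb R^k$, $\Gamma_0=b_0=0$ and $\varepsilon_0=k^{-3}$.

Suppose that $Q_t\le q_+$, $\Gamma_t=O(1)$ and $t\le k/2$. On $|\tau|\le1/2$, the first four derivatives of $\psi_t$ are $O(k)$ by (P3). The region $|\tau|>1/2$ has probability at most $2e^{-d/8}$, and $|\psi_t-\psi_t(0)|\le Ck^{A+1}$ there. We also have $\mathbb E\tau^4=O(d^{-2})$ and $\mathbb E[\tau^4|\mathsf P_2(\tau)|]=O(d^{-3})$. Expanding the odd and even parts of $\psi_t$ therefore gives
$$a_1(\psi_t)=\psi_t'(0)+O(1),\qquad a_2(\psi_t)=\tfrac12\psi_t''(0)+O(1),\tag{8}$$
where $\psi_t'(0)=k\rho_t^2(\Xi_k'(Q_t)-\Gamma_t)$ and $\psi_t''(0)=k\rho_t^4\,\Xi_k''(Q_t)$.

We stop at the first time $T$ at which $Q_T>q_+$ or $a_1(\psi_T)\le\sqrt k$. At a time $t<T$, apply Lemma C.1 with $j=1$, conditionally on $\mathcal F_t$. This gives $Z=\sqrt{a'}\,w+g'$ and $Y'$. Add $Z$ and $\langle w,Z\rangle$ to $\mathcal F_t$, and set
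$$E_{t+1}=E_t\cap Z^\perp,\qquad\Gamma_{t+1}=\Gamma_t+\frac{a'}{k\rho_t^2},\qquad Y_{t+1}=Y'.$$
Given $Z$, the density of $w$ is proportional to $\exp(\sqrt{a'}\langle w,Z\rangle)$. Given also $\langle w,Z\rangle$, the vector $w$ is therefore uniform on a slice, which is (I1). Property (I2) holds because $g''$ is independent of $(w,Z)$. Restricting $F'$ to the slice gives (I3), with a new constant $b_{t+1}$ and $\varepsilon_{t+1}=\varepsilon_t+k\varepsilon_t^2$.

At such a step, $\sqrt k-2\le a'\le a_1(\psi_t)$. By (8),
$$\Gamma_t+\frac{\sqrt k-2}k\le\Gamma_{t+1}\le\Xi_k'(Q_t)+O(1/k)\le\Xi'(q_+)+o(1).\tag{9}$$
By induction, $\Gamma_t=O(1)$, $T\le C\sqrt k$ and $\varepsilon_t\le2k^{-3}$ throughout. This justifies every use of (8) and of Lemma C.1.

**Step 2: the process stops at $q_{\rm alg}$.** In one step, $\rho_{t+1}^2=\rho_t^2\sin^2\angle(w,Z)$. Decomposing $g'$ along $w$ and $w^\perp$ gives
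$$\frac1{\rho_{t+1}^2}-\frac1{\rho_t^2}=\frac{(\sqrt{a'}+\zeta)^2}{\rho_t^2\,S},$$
where $\zeta\sim\mathcal N(0,1)$ and $S$ is chi-squared with $d-1$ degrees of freedom. These two variables are independent of each other and of $\mathcal F_t$. Put $\Delta_t=\Gamma_{t+1}-\Gamma_t$. The conditional mean of the increment is
$$\frac{a'+1}{\rho_t^2(d-3)}=\Delta_t\big(1+O(k^{-1/2})\big).$$
Its conditional variance is $O(1/a'+1/k)\,\Delta_t^2=O(k^{-1/2})\,\Delta_t^2$. Since $\sum_{t<T}\Delta_t=\Gamma_T=O(1)$, the sum of the centered increments tends to zero in $L^2$. Hence
$$\frac{Q_T}{1-Q_T}=\frac1{\rho_T^2}-1=\Gamma_T+o_P(1).\tag{10}$$

We have $\Xi'(q_+)<q_+/(1-q_+)$. So (9) and (10) show that $Q_T\le q_+$ with probability $1-o(1)$. In that case $a_1(\psi_T)\le\sqrt k$, and (8) gives $\Gamma_T\ge\Xi'(Q_T)-o(1)$. The reverse bound $\Gamma_T\le\Xi'(Q_T)+o(1)$ follows from (9), because $Q_t$ is nondecreasing. With (10), we get $\Psi'(Q_T)=o_P(1)$. Therefore $Q_T\to q_{\rm alg}$ in probability.

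The hypothesis $\Psi''(q_{\rm alg})<0$ says that $(1-q_{\rm alg})^2\,\Xi''(q_{\rm alg})<1$. By (8), there is a constant $\lambda<1$ such that the event
$$\mathcal E=\big\{Q_T\le q_+,\ \ a_1(\psi_T)\le\sqrt k,\ \ a_2(\psi_T)\le\lambda k/2\big\}$$
has probability $1-o(1)$. In Steps 3 and 4 we condition on $\mathcal F_T$ and assume $\mathcal E$. All bounds are uniform on $\mathcal E$.

**Step 3: revealing the linear and quadratic components.** Apply Lemma C.1 with $j=1$ and then with $j=2$, this time without slicing. We obtain an observation $Z=(Z_1,Z_2)$ with the exact kernel
$$K_{\rm lo}(\tau)=a_1'\tau+a_2'\mathsf P_2(\tau)\le2\sqrt k\,|\tau|+(\lambda k/2+2)\,\tau^2,$$
and a remaining observation $Y'=F'(w)+g''$. Let $\nu$ be the posterior law of $w$ given $Z$.

Let $\Lambda_w(Z)$ be the likelihood ratio of $Z$ given $w$ with respect to pure noise, and let $\Lambda=\mathbb E_w\Lambda_w$. Write $\mathbb E_0$ for expectation under pure noise, so that $\mathbb E_0\Lambda_w\Lambda_{w'}=e^{K_{\rm lo}(\tau)}$. Fix $\delta\in(0,1)$. Then $\mathbb P(\Lambda<\delta)=\mathbb E_0[\Lambda\mathbf 1_{\Lambda<\delta}]\le\delta$. For every function $\phi\ge0$,
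$$\begin{aligned}\mathbb E\big[\mathbf 1_{\Lambda\ge\delta}\,\mathbb E_{\nu\otimes\nu}\phi(\tau)\big]&=\mathbb E_0\Big[\frac{\mathbf 1_{\Lambda\ge\delta}}{\Lambda}\,\mathbb E_{w,w'}\Lambda_w\Lambda_{w'}\phi(\tau)\Big]\\&\le\frac1\delta\,\mathbb E_{w,w'}\big[e^{K_{\rm lo}(\tau)}\phi(\tau)\big]\le\frac{C\sqrt k}\delta\int_{-1}^1\phi(\tau)\,e^{-ck\tau^2}d\tau .\end{aligned}\tag{11}$$
In the last step we used that the density of $\tau$ is at most $C\sqrt d\,e^{-(d-3)\tau^2/2}$, that $d=k-O(\sqrt k)$, and that $\lambda<1$.

**Step 4: the remaining channel.** The kernel of $F'$ is within $O(k^{-3})$ of $\psi_T-K_{\rm lo}$. Subtract from it the constant $\psi_T(0)-K_{\rm lo}(0)$, and call the result $R$. By (8) and $|a_j-a_j'|\le2$, the linear and quadratic Taylor coefficients of $\psi_T-K_{\rm lo}$ are $O(1)$. Hence
$$|R|\le C\big(|\tau|+k|\tau|^3+k^{-3}\big)\quad\text{if }|\tau|\le\tfrac12,\qquad|R|\le Ck^{A+1}\quad\text{always}.$$
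For $1\le j\le D\le\sqrt k$ and large $k$, inequality (11) gives
$$\mathbb E\big[\mathbf 1_{\Lambda\ge\delta}\,\mathbb E_{\nu\otimes\nu}|R|^j\big]\le\frac1\delta\Big[\Big(\frac{Cj^{3/2}}{\sqrt k}\Big)^j+(Ck^{A+1})^je^{-ck}\Big]\le\frac1\delta\Big(\frac{C'j^{3/2}}{\sqrt k}\Big)^j .$$
Let $\eta$ be the quantity of Lemma C.2 for the prior $\nu$ and the channel $F'$. By Jensen's inequality and $j!\ge(j/e)^j$,
$$\mathbb E[\mathbf 1_{\Lambda\ge\delta}\,\eta]\le\delta^{-1/2}\sum_{j\ge1}\big(CD/\sqrt k\big)^{j/2}\to0 .$$
Since $\delta$ is arbitrary, $\eta\to0$ in probability. In the same way, (11) gives $\mathbb E_{\nu\otimes\nu}|\tau|\to0$ in probability.

**Step 5: conclusion.** Let $f$ have degree at most $D$. Conditionally on $(\mathcal F_T,Z)$, the vector $Y$ is an affine function of $Y'$. So $f(Y)$ is a polynomial of degree at most $D$ in $Y'$. On $\mathcal E\cap\{\eta\le1/2\}$, Lemma C.2 with $V=x$ gives
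$$\mathbb E\big[\|f(Y)-x\|^2\mid\mathcal F_T,Z\big]\ge(1-Q_T)\big(1-\mathbb E_{\nu\otimes\nu}\tau\big)-16\eta^2 .$$
Off this event, we bound the left side below by zero. The resulting lower bound is bounded, does not depend on $f$, and tends to $1-q_{\rm alg}$ in probability. Taking expectations proves the theorem.

For Remark 4.2, take $V=G(x)/2$. The conditional variance of $G(x)$ is $1-\mathbb E_{\nu\otimes\nu}\kappa_L(Q_T+\rho_T^2\tau)+o(1)$, which tends to $1-\kappa_L(q_{\rm alg})$ in probability. ∎

### C.3 Proof of Theorem 3.1

We show by induction on $t$ that $\langle e_{t+1},x\rangle\to\sqrt{q_{t+1}-q_t}$ in probability. This suffices, since then $\langle u_T,x\rangle\to q_T=\|u_T\|^2$ and the loss is bounded. The induction hypothesis gives $\langle u_s,x\rangle\to q_s$ and $\|P_sx\|^2\to1-q_s$ for $s\le t$.

**The queried directions.** In this proof, put $\rho_t=\sqrt{1-q_t}$ and $d_t=k-t$. Define
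$$B_t=\frac{d_t}{\rho_tM}\sum_iF(u_t+\rho_tw_i)\,w_i^\top,$$
so that $e_{t+1}$ is the direction of $B_t^\top Y$. Let $\bar B_t$ be the expectation of $B_t$ over the $w_i$. By (P2) and the choice of $M$, we have $\|B_t-\bar B_t\|=O_P(k^{-(A+1)/2})$.

Let $w$ and $v$ be uniform on the unit sphere and the unit ball of the range of $P_s$, respectively. For $z\in\mathbb S$, the divergence theorem gives
$$\frac{d_s}{\rho_s}\,\mathbb E\big[w\,\Xi_k(\langle u_s+\rho_sw,z\rangle)\big]=\mathbb E\big[\Xi_k'(\langle u_s,z\rangle+\rho_s\langle v,z\rangle)\big]\,P_sz .\tag{12}$$
The variable $\langle v,z\rangle$ exceeds any fixed positive constant in absolute value with exponentially small probability. By (P2) and (P3), the scalar in (12) thus tends to $\gamma_s$ whenever $\langle u_s,z\rangle\to q_s$.

Apply (12) first to $z=x$. Then apply it to $z=u_t+\rho_tw'$, where $t\ge s$ and $w'$ is a unit vector in the range of $P_t$. In the second case $\langle u_s,z\rangle=q_s$ and $\|P_sz\|=\rho_s$, so the scalar does not depend on $w'$. Averaging over $w'$ and using (P1), we obtain for $s\le t$
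$$\tfrac1kB_s^\top F(x)=\gamma_sP_sx+o_P(1),\qquad\tfrac1kB_s^\top B_t=\gamma_sP_t+o_P(1).$$

Put $C_t=B_t-B_{t-1}P_t$ and $\Delta_t=\gamma_t-\gamma_{t-1}>0$, with $B_{-1}=0$ and $\gamma_{-1}=0$. Since $B_{t-1}^\top Y$ is parallel to $e_t$, we have $B_t^\top Y=C_t^\top Y$. Moreover $C_t=C_tP_t$, and
$$\tfrac1kC_t^\top F(x)=\Delta_tP_tx+o_P(1),\qquad\tfrac1kC_s^\top C_t=\mathbf 1_{s=t}\,\Delta_tP_t+o_P(1).\tag{13}$$

**The noise.** Let $\Pi$ project onto the span of the columns of $C_0,\dots,C_{t-1}$. By (13), $\|\Pi C_t\|=o_P(\sqrt k)$. Condition on $x$ and on the random seed of the algorithm. The first $t$ steps observe $g$ only along at most $tk$ adaptively chosen directions, which span the range of $\Pi$. Hence $\|\Pi g\|=O_P(\sqrt k)$, and given these observations $(I-\Pi)g$ is standard Gaussian on the orthogonal complement.

Replace $\Pi g$ by an independent Gaussian vector in the range of $\Pi$. This gives a standard Gaussian vector $\tilde g$, independent of $(x,C_t)$, with $C_t^\top g=C_t^\top\tilde g+o_P(k)$. By (13), the vector $\xi=C_t^\top\tilde g/k$ satisfies $\|\xi\|^2\to\Delta_t$ and $\langle\xi,x\rangle\to0$ in probability, and
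$$\tfrac1kB_t^\top Y=\Delta_tP_tx+\xi+o_P(1).$$
Therefore
$$\langle e_{t+1},x\rangle\to\frac{\Delta_t(1-q_t)}{\sqrt{\Delta_t^2(1-q_t)+\Delta_t}}=\sqrt{\frac{\Delta_t}{(1+\gamma_{t-1})(1+\gamma_t)}}=\sqrt{q_{t+1}-q_t},$$
where we used $1-q_t=1/(1+\gamma_{t-1})$. ∎

## Appendix D. Proofs for ReLU priors

### D.1 Proof of Theorem 4.1

The function $\varphi$ in (4) is analytic on $[0,1)$, with $\varphi(0)=0$, $\varphi'(0)>0$ and $\varphi(q)\to\infty$ as $q\to1$. The point $q_{\rm alg}$ is the first solution of $\varphi(q)=\alpha$.

**Part (a).** The function $\varphi$ has countably many critical values. For any other $\alpha$, we have $\varphi'(q_{\rm alg})>0$ and hence $\Psi''(q_{\rm alg})<0$. So Theorem 3.2 applies. The map $\alpha\mapsto\max_q\Psi(q)$ is convex, and each maximizer $q$ gives the subgradient $\kappa_L^p(q)$. The maximizer is therefore unique outside a countable set of $\alpha$, and then Theorem 2.3 applies.

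**A dichotomy.** If $\varphi'\ge0$ everywhere, then $\varphi$ is strictly increasing and $\Psi'$ has exactly one zero for each $\alpha$. By Theorems 2.3 and 3.1, there is no gap.

Suppose instead that $\varphi'<0$ somewhere. Let $\bar q$ be the first local maximum of $\varphi$, and let $\alpha_1=\varphi(\bar q)$. At $\alpha=\alpha_1$, the derivative $\Psi'$ is nonnegative on $[0,\bar q]$ and positive just to the right of $\bar q$. So $\max\Psi>\max_{[0,\bar q]}\Psi$. This strict inequality persists at some $\alpha_0<\alpha_1$ for which (a) holds. By monotonicity in $\alpha$, we have $\limsup\mathrm{MMSE}<1-\bar q$ for all $\alpha\ge\alpha_0$.

On the other hand, $q_{\rm alg}<\bar q$ for all $\alpha<\alpha_1$. By (a) and monotonicity, $\liminf\mathrm{MMSE}_{\le D}\ge1-\bar q$ for all such $\alpha$. Thus $(\alpha_0,\alpha_1)$ is a hard phase.

**Part (b).** For $q\in(0,1)$, write $\kappa_l(q)=\cos\theta_l$, so that $0<\theta_l\le\theta_0<\pi/2$. We have $(\kappa''/\kappa')(\cos\theta)=1/((\pi-\theta)\sin\theta)$. The chain rule gives
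$$q(1-q)\,(\log\varphi)'(q)=1-\sum_{l=0}^{L-1}\frac{q(1-q)\,\kappa_l'(q)}{(\pi-\theta_l)\sin\theta_l}-(p-1)\,q(1-q)\frac{\kappa_L'(q)}{\kappa_L(q)}.\tag{14}$$
By convexity, $(1-q)\kappa_l'(q)\le1-\cos\theta_l$. So each term of the sum is at most
$$\frac2\pi\,q\tan\frac{\theta_0}2=\frac2\pi\,q\sqrt{\frac{1-q}{1+q}}<0.192,$$
where the maximum is attained at $q=(\sqrt5-1)/2$.

On $[0,1]$ we have $\kappa_L'(q)\le\kappa'(q)\le(1+q)/2$ and $\kappa_L(q)\ge\kappa(q)\ge1/\pi+q/2$. Hence $\kappa_L'/\kappa_L\le\pi/2$, and the last term of (14) is at most $\pi/8$. Since $3\cdot0.192+\pi/8<1$, we get $\varphi'>0$ for $L\le3$.

**Part (c).** First let $p=1$. By (5),
$$\varphi=\frac{(1-2/s^2)\,s_L^3}{2s\,s_L'}.$$
Lemma A.1 gives $s_L''\ge0$, $s_L'\le1$ and $s_L\ge s+c_0L$. Therefore
$$s\,\frac{d\log\varphi}{ds}\le\frac4{s^2-2}-1+\frac{3s}{s+c_0L}.$$
At $s=4$, that is at $q=7/8$, the right side is $-\frac57+\frac{12}{4+c_0L}$. It is negative when $L>19.2\,\pi$, which holds for $L\ge61$. By (14), $\varphi'(7/8)<0$ then also holds for $p=2$.

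**Part (d).** For $p=1$, the right side of (14) decreases with $L$. So if $\varphi'$ is negative somewhere at one depth, the same is true at every larger depth. The first such depth is at most $61$ by (c). It is at least $6$ because $5\cdot0.192<1$. ∎

### D.2 Proof of Theorem 5.1

**Part (a).** By monotonicity, we may assume $\alpha=CL^2\log L$. For $q=\langle x,z\rangle$ we have $s=2/\|x-z\|$. By (P1), (5) and Lemma A.1, the quantity $d_z^2=\|F(x)-F(z)\|^2$ is within absolute constant factors of
$$k\alpha\min\{\|x-z\|,1/L\}^2,$$
up to an additive error $4k^{-3}$.

Take a net of $\mathbb S$ with mesh $c_1/L$ and at most $(3L/c_1)^k$ points, and let $x_0$ be the net point closest to $x$. If $c_1$ is a small enough constant, then $d_{x_0}\le d_z/2$ whenever $\|x-z\|\ge1/L$. Output the net point that minimizes $\|Y-F(\cdot)\|$. A point $z$ with $\|x-z\|\ge1/L$ is preferred to $x_0$ only if
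$$2\langle g,F(z)-F(x_0)\rangle\ge d_z^2-d_{x_0}^2\ge\tfrac34d_z^2 .$$
Since $\|F(z)-F(x_0)\|\le\frac32d_z$, this has probability at most $e^{-d_z^2/32}\le e^{-ck\alpha/L^2}$. For $C$ large, a union bound shows that the output is within $1/L$ of $x$, except with probability at most $L^{-k}$.

**Parts (b) and (c).** For $\alpha=\beta L^3$, Lemmas 2.2 and A.1 show that the model has a profile with $\Xi'=\beta p\chi$. The zeros of $\Psi'$ are the solutions of $\varphi_\infty(q)=\beta$, where
$$\varphi_\infty(q)=\frac q{p(1-q)\chi(q)}.$$
This function is analytic on $[0,1)$ and within constant factors of $q\sqrt{1-q}$.

If $\beta>\beta_c$, there is no solution. Then $q_{\rm alg}=1$, and (b) follows from Theorem 3.1.

For (c), let $q_c<1$ be the first maximizer of $\varphi_\infty$. Choose $\beta'\in(\beta,\min\{2\beta,\beta_c\})$ that is not a critical value of $\varphi_\infty$. At $\alpha=\beta'L^3$ we have $q_{\rm alg}\le q_c$ and $\Psi''(q_{\rm alg})<0$. Since $\varphi_\infty(q)\ge cq$ on $[0,q_c]$, we also have $q_{\rm alg}\le C\beta$. Theorem 3.2 and monotonicity in $\alpha$ give
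$$\liminf\mathrm{MMSE}_{\le D}\ge\max\{1-q_c,\,1-C\beta\}.\qquad∎$$

## Appendix E. Technical proofs

### E.1 Proof of Lemma 2.2

Let $\varepsilon=(kL)^{-4.1}$ and fix $x,z\in\mathbb S$. Condition on the first $l-1$ layers, and put $u=G_{l-1}(x)$ and $v=G_{l-1}(z)$. If $u,v\ne0$, then $\langle G_l(x),G_l(z)\rangle/(\|u\|\|v\|)$ is an average of $n$ i.i.d. variables with bounded sub-exponential norm and mean $\kappa(\cos\angle(u,v))$ [6, 16]. By Bernstein's inequality, it is within $\varepsilon$ of its mean, except with probability $2e^{-cn\varepsilon^2}$.

Apply this to the pairs $(x,x)$, $(z,z)$ and $(x,z)$ at every layer. In each layer, the squared norms then change by a factor $1\pm\varepsilon$, and the cosine follows the map $\kappa$ up to an error $O(\varepsilon)$. Since $\kappa$ is $1$-Lipschitz, the final error is $O(L\varepsilon)$.

With probability $1-o(1)$, we have $\|W_l\|\le3\sqrt n$ for all $l$, and then $G$ is $5^L$-Lipschitz. It is therefore enough to treat pairs from a net of mesh $5^{-L}\varepsilon$. The logarithm of the number of such pairs is $O(kL+k\log(kL))$, while $n\varepsilon^2\ge(kL)^{1.8}$. A union bound proves the first claim.

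For $\alpha=O(L^3)$, the error in the kernel of (1) is $O(kL^4\varepsilon)=o(k^{-3})$. ∎

### E.2 Proof of Lemma C.1

Write $h=h_j$ and $r=r_j$, and let $B=r\,\mathbb E[F(w)h(w)^\top]$. By the Funk–Hecke formula,
$$B^\top F(w)=a\,h(w)+e(w),\qquad e(w)=r\,\mathbb E_{w'}\big[(K(w,w')-\psi(\tau))\,h(w')\big].$$
For every unit vector $v$, we have $\mathbb E|\langle h,v\rangle|\le r^{-1/2}$. Hence $\|e(w)\|\le\sqrt r\,\varepsilon$ and
$$\|B^\top B-aI\|=r\,\|\mathbb E[e\,h^\top]\|\le r\varepsilon\le1 .$$
As $B^\top B$ is positive semidefinite, $a\ge-1$. It follows that $|a-a'|=2|a|/(a+2)\le2$.

Define the enlarged channel $\widetilde F=(F,e)\in\mathbb R^{N+r}$ and the matrix
$$J=\pm\frac1{\sqrt{a+2}}\,\big[\,B^\top,\ -I_r\,\big],$$
with the sign of $a$. Then $\|J\|^2=(\|B^\top B\|+1)/(a+2)\le1$, and $J\widetilde F=\sqrt{a'}\,h$ exactly. Put $F'=(I-J^\top J)^{1/2}\widetilde F$. Its kernel is
$$K(w,w')+\langle e(w),e(w')\rangle-a'\mathsf P_j(\tau),$$
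which is within $\varepsilon+r\varepsilon^2$ of $\psi-a'\mathsf P_j$.

The map $y\mapsto(Jy,(I-J^\top J)^{1/2}y)$ is an isometry from $\mathbb R^{N+r}$ into $\mathbb R^{N+2r}$. Extend it to an orthogonal matrix $O$ on $\mathbb R^{N+2r}$. With fresh standard Gaussian vectors $g_1,g_2\in\mathbb R^r$, set
$$(Z,Y')=O\,\big(Y,\ e(w)+g_1,\ g_2\big).$$
The signal in this vector is $(\sqrt{a'}\,h(w),F'(w))$, and its noise $O(g,g_1,g_2)$ is standard Gaussian and independent of $w$. Finally, $Y$ is the first block of $O^\top(Z,Y')$. ∎

### E.3 Proof of Lemma C.2

Let $X=F(w)-\mathbb EF(w)$ and $\bar V=V-\mathbb EV$, and let $X',\bar V'$ be the same quantities at $w'$. By translating the argument and the value of $f$, it suffices to bound $\mathbb E\|f(X+g)-\bar V\|^2$ from below. Norms of tensors are Frobenius norms.

The inner product $\langle X,X'\rangle$ is obtained from $R$ by centering in both variables. Hence $\mathbb E|\langle X,X'\rangle|^j\le4^j\,\mathbb E|R|^j$. Since $\|\bar V\|\le2$,
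$$\|\mathbb EX^{\otimes j}\|^2=\mathbb E\langle X,X'\rangle^j\le4^j\,\mathbb E|R|^j,$$
$$\|\mathbb E\,\bar V\otimes X^{\otimes j}\|^2=\mathbb E\big[\langle\bar V,\bar V'\rangle\langle X,X'\rangle^j\big]\le4^{j+1}\,\mathbb E|R|^j .$$

Put $N_0^2=\mathbb E\|f(g)\|^2$ and $N_1^2=\mathbb E\|f(X+g)\|^2$. The Hermite expansion of $f$ gives $\mathbb E\|\nabla^jf(g)\|^2\le D^jN_0^2$. Taylor's formula is exact:
$$f(X+g)=f(g)+\sum_{j=1}^D\frac1{j!}\,\nabla^jf(g)\big[X^{\otimes j}\big].$$
Average this identity over $w$ at fixed $g$. By Jensen's inequality and the triangle inequality, $N_1\ge(1-\eta)N_0\ge N_0/2$.

Next take the inner product of the identity with $\bar V$, and average over $w$ and $g$. The first term vanishes, so
$$\mathbb E\langle\bar V,f(X+g)\rangle\le2\eta N_0\le4\eta N_1 .$$
Consequently,
$$\mathbb E\|f(X+g)-\bar V\|^2\ge\mathbb E\|\bar V\|^2-8\eta N_1+N_1^2\ge\mathbb E\|\bar V\|^2-16\eta^2 .\qquad∎$$
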